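# Dimension-Free Testing of Rule Models over Arbitrary Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule is a Cartesian product of conditions on individual features. DNF formulas, rule lists and rule ensembles all combine a small number of rules. On the uniform Boolean cube, one can test whether a black box is such a model with a number of queries independent of the dimension, because small models are close to juntas. This argument fails for real, categorical or strongly biased features. We show that the conclusion still holds over every product space. Unions of $s$ rules can be tested with $\mathrm{poly}(s,1/\varepsilon)$ samples and queries, whatever the dimension, the feature domains and the unknown product distribution. The guarantee holds in relative error, so the accepted region may have exponentially small measure. It extends to every finite family $\mathcal G$ of ways to combine the rules, at a cost polynomial in $\log|\mathcal G|$. The proof rests on a representation theorem: the rules of some nearly equivalent model can be evaluated from a few queries and a description whose length does not depend on the dimension.

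## 1 Introduction

Before fitting an interpretable model to a black box, one would like to know whether a good fit exists. Property testing formalizes this question and can often answer it with far fewer queries than learning requires (Goldreich et al., 1998; Kearns and Ron, 2000). Models built from a few rules are a central case (Rivest, 1987; Friedman and Popescu, 2008).

Parnas et al. (2002) asked whether $s$-term DNF formulas can be tested with a number of queries independent of the dimension $d$. Diakonikolas et al. (2007) gave a positive answer for the uniform distribution on $\{0,1\}^d$. Chen et al. (2026) did so for the same distribution in the harder relative-error model. Both proofs use a special property of the uniform cube: every literal halves the measure of a term. The problem can therefore be reduced to a few relevant coordinates.

General features lack this property. A single rule may exclude a $1/d$ fraction of the values of every feature. It then has constant probability and depends equally on all $d$ coordinates. To our knowledge, it has remained open whether unions of $s$ rules admit a dimension-free tester in this setting, even with additive error on $[0,1]^d$. We give such a tester for every product space, in both error models.

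**Summary of contributions.**
(i) We show that a set which is nearly closed under random exchanges of coordinates is close to a product set (Section 4.1).
(ii) We give a tester for rule models with polynomial, dimension-free query complexity. It does not know the distribution, and it chooses all its queries before seeing any answer (Section 4.2).
(iii) We deduce testers for rule lists, weighted votes of rules and quantized max-pooling models (Section 4.3).
(iv) We prove the representation theorem on which the tester relies (Section 5).

## 2 Background and Notation

**Setup and notation.** Write $[t]=\{1,\dots,t\}$. Let $(\Omega_j,\mu_j)$, $j\in[d]$, be arbitrary probability spaces, with product $(\Omega,\mu)$. All sets and functions are measurable. A *product set* has the form $R_1\times\dots\times R_d$ with $R_j\subseteq\Omega_j$, and may be empty. If $\mu(A)>0$, then $\nu_A$ denotes $\mu$ conditioned on $A$.

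A *crossover* of $x,y\in\Omega$ is a random point that takes each coordinate from $x$ or from $y$ according to independent fair coins.

**Property testing.** Let $\mathcal Y$ be a finite label set and $\bot$ an additional default label. A function $f:\Omega\to\mathcal Y\cup\{\bot\}$ has support $S=\{f\ne\bot\}$, which we assume has positive measure. Its relative distance to $g$ is
$$\operatorname{dist}(f,g)=\frac{\mu(f\ne g)}{\mu(S)}.$$
A *relative-error tester* (Chen et al., 2025a) draws independent samples from $\nu_S$ and queries $f$. With probability at least $2/3$, it must accept if $f$ belongs to a given class, and reject if $\operatorname{dist}(f,g)>\varepsilon$ for every $g$ in the class. When $S=\Omega$, this is the usual *additive-error* model.

Rescaling $\mu_1$ changes neither $\nu_S$ nor the distance. **We therefore normalize $\mu(S)=1$ throughout**, so that the $\mu_j$ are finite measures.

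**The product test.** We use one result from quantum information. For $T\subseteq[d]$, let $\mathrm{Swap}_T$ exchange the factors indexed by $T$ between two copies of a $d$-fold tensor product.

**Theorem 2.1** (Harrow and Montanaro, 2013). *There is a universal $c>0$ with the following property. For every unit vector $\psi$ in a tensor product of $d$ finite-dimensional complex Hilbert spaces, some unit vector $\phi=\phi_1\otimes\dots\otimes\phi_d$ satisfies*
$$c\,\big(1-|\langle\psi,\phi\rangle|^2\big)\le 1-2^{-d}\sum_{T\subseteq[d]}\big\langle\psi\otimes\psi,\ \mathrm{Swap}_T(\psi\otimes\psi)\big\rangle .$$

## 3 Rule Models and Related Work

**Definition 3.1.** A *combiner* is a map $G$ from subsets of $[s]$ to $\mathcal Y\cup\{\bot\}$ such that $G(\Lambda)=\bot$ exactly when $\Lambda=\emptyset$. For a finite family $\mathcal G$ of combiners, the class $\mathcal R(s,\mathcal G)$ of *rule models* consists of the functions
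$$f(x)=G\big(\{i\in[s]:x\in R_i\}\big),$$
where $G\in\mathcal G$ and $R_1,\dots,R_s\subseteq\Omega$ are product sets.

With one label, these are the unions of $s$ product sets. On $\{0,1\}^d$, they are the $s$-term DNF formulas.

**Why a new method is needed.** On $[0,1]^d$, consider the boxes whose sides are each either $[0,1-1/d]$ or $[1/d,1]$. Every such box has volume close to $1/e$ and is at constant distance from all functions of $o(d)$ coordinates. Thus junta approximation fails already for $s=1$.

Two such boxes that differ in $d/4$ sides are also at constant distance, and there are $2^{\Omega(d)}$ boxes that pairwise differ this much. Learning a single rule from membership queries therefore takes $\Omega(d)$ queries.

**Testing concise representations.** The implicit learning method of Diakonikolas et al. (2007) applies to classes that are well approximated by juntas. For $s$-term DNF on the uniform cube, Bshouty (2020) reduced the cost to $\widetilde O(s/\varepsilon)$. For $d=2$ and large domains, testing unions of product sets amounts to testing Boolean rank, for which Parnas et al. (2021) gave a polynomial bound. Some assumption on the distribution is necessary: without one, even conjunctions require $\widetilde\Omega(d^{1/3})$ queries (Chen and Xie, 2016).

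**Relative-error testing.** Chen et al. (2025b) treat conjunctions and decision lists. The closest result to ours is the $\mathrm{poly}(s,1/\varepsilon)$ tester for $s$-term DNF of Chen et al. (2026). Both concern the uniform cube. We borrow from the latter the idea of grouping nearby terms into clusters.

**Other ingredients.** Random partitions of the coordinates come from junta testing (Fischer et al., 2004). Relabeling one block at a time against a labeled sample is due to Goldreich et al. (1998). Trying every short certificate on a single set of queries appears in Fischer et al. (2014) and Gur and Rothblum (2018). Coordinate exchanges are also used to test direct sums (Dinur and Golubev, 2019).

## 4 Our Testing Framework

Our main result is the following. Proofs appear in Appendix A.

**Theorem 4.1.** *For every $s\ge1$, every finite family $\mathcal G$ of combiners and every $\varepsilon\in(0,1)$, the class $\mathcal R(s,\mathcal G)$ has a relative-error tester that uses*
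$$\mathrm{poly}\big(s,\ \log|\mathcal G|,\ 1/\varepsilon\big)$$
*samples and queries. The polynomial does not depend on $d$, $\Omega$, $\mu$ or $\mathcal Y$. The tester is not given $\mu$, and its queries depend only on its samples and coin flips.*

The tester considers many candidate decompositions of $f$ into $s$ sets. For each candidate, it checks that the sets reproduce $f$ and that each set is nearly a product.

### 4.1 Recognizing One Product Set

For $D\subseteq S$, define the *defect*
$$\Delta(D)=\mathbb P\,(x\in D,\ y\in D,\ z\notin D),$$
where $x,y\sim\nu_S$ are independent and $z$ is their crossover.

**Proposition 4.2.** *There is a universal $C_0\ge1$ such that, for all $D\subseteq S$ and $\eta\in(0,1]$:*

*(a) if $\mu(D\triangle P)\le\eta$ for some product set $P$, then $\Delta(D)\le4\eta$;*

*(b) if $\Delta(D)\le\eta$, then $\mu(D\triangle P)\le C_0\sqrt\eta$ for some product set $P$.*

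### 4.2 Block Decoders

The oracle reveals $f(x)$, but not which rules contain $x$. We infer this by inserting parts of $x$ into other samples.

Assign each coordinate independently and uniformly to one of $B$ blocks. From now on, $j$ denotes a coordinate and $b$ a block. Subscripts $b$ and $-b$ denote the parts of a point, a product set or a measure that lie inside and outside block $b$. For each block, draw an independent *pool* $p^{b,1},\dots,p^{b,N}\sim\nu_S$.

Define an agreement score by $a(y,y')=0$ if either label is $\bot$, and by $a(y,y')=1+\mathbf 1[y=y']$ otherwise. Then
$$\mathbf 1[y\ne y']=\mathbf 1[y\ne\bot]+\mathbf 1[y'\ne\bot]-a(y,y').\tag{1}$$

**Definition 4.3.** A *decoder* for block $b$ is specified by a combiner $G$, sets $A_n,A'_n\subseteq[s]$ and weights $w_n,w'_n\ge0$, for $n\in[N]$. It maps $u\in\Omega_b$ to the set $\Lambda\subseteq[s]$ that maximizes
$$\sum_{n=1}^N w_n\,a\big(G(\Lambda\cap A_n),\,f(u,p^{b,n}_{-b})\big)-\sum_{n=1}^N w'_n\,\mathbf 1[\Lambda\cap A'_n\ne\emptyset].\tag{2}$$
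Ties are broken by a fixed order in which smaller sets come first.

A *candidate* consists of $G\in\mathcal G$ and a decoder $\Lambda_{i,b}$ with combiner $G$ for each $i\in[s]$ and $b\in[B]$. It defines the sets
$$Q_i=\{x:\ i\in\Lambda_{i,b}(x_b)\text{ for all }b\},\qquad D_i=Q_i\cap S.$$
Its *error* is $\nu_S\{x:G(\{i:x\in D_i\})\ne f(x)\}$.

The $BN+1$ values $f(x)$ and $f(x_b,p^{b,n}_{-b})$ form the *profile* of $x$. The profile determines whether $x\in D_i$, for every $i$ and every candidate at once.

**Proposition 4.4.** *For a fixed partition and fixed pools, the number of distinct tuples $(G,D_1,\dots,D_s)$ is at most $M$, where $\log M=\log|\mathcal G|+O\big(sB(N^2+sN)\big)$.*

**Algorithm 1** (Testing a rule model).

1. Set $\delta=(\varepsilon/(5C_0s))^2$. Take $B$ and $N$ from Theorem 5.1, and set $m=\lceil\delta^{-2}\log(20(s+1)M)\rceil$.
2. Draw the partition and the pools.
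3. Draw $m$ independent triples $(x,y,z)$, where $x,y\sim\nu_S$ and $z$ is their crossover. Query the profiles of all $3m$ points.
4. Accept if and only if some candidate has empirical error at most $2\delta$ and all $s$ empirical defects at most $2\delta$.

### 4.3 Consequences for Additive Error

In the additive model, the restriction on combiners can be dropped, and the tester tolerates a small amount of noise.

**Corollary 4.5.** *Let $\mu$ be an unknown product distribution and $\mathcal G$ any finite family of maps from subsets of $[s]$ to $\mathcal Y$. The functions $G(\{i:x\in R_i\})$, with $G\in\mathcal G$ and product sets $R_i$, have an additive-error tester that uses $q=\mathrm{poly}(s,\log|\mathcal G|,1/\varepsilon)$ samples and queries. With probability at least $2/3$, it also accepts any $f:\Omega\to\mathcal Y$ within distance $1/(10q)$ of this class.*

| Class | Number of product sets | Size of $\mathcal G$ |
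|---|---|---|
| Unions of $s$ rules | $s$ | $1$ |
| Lists of $s$ rules with $k$ labels | $s$ | $k^{s+1}$ |
| Signs of real-weighted sums of $s$ rules | $s$ | $2^{O(s^2)}$ |
| Max-pooling with $r$ features valued in $\{0,\dots,k\}$ | $rk$ | number of allowed output maps |

In the last row, each feature is a score $\max_j\varphi_j(x_j)$ with arbitrary coordinate maps $\varphi_j$. We use the correspondence between such scores and product sublevel sets, which Alami and Ben Taieb (2026, Proposition 4.1) prove for continuous scores. In our finite setting it is direct. The sets $\{\max_j\varphi_j<t\}$, $t\in[k]$, are products and determine the score. Conversely, any product sets $R_1,\dots,R_k$ define the score
$$\max\{t:x\notin R_t\}=\max_j\,\max\{t:x_j\notin R_{t,j}\},$$
where $\max\emptyset=0$.

## 5 A Representation Theorem for Rule Models

Proposition 4.2 shows that Algorithm 1 is sound. It remains to show that every rule model has a candidate that passes the test.

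**Theorem 5.1.** *For every $s\ge1$ and $\delta\in(0,1]$, there are $B,N\le\mathrm{poly}(s,1/\delta)$ with the following property. If $f\in\mathcal R(s,\mathcal G)$, then with probability at least $0.9$ over the partition and the pools, there are a candidate with error at most $\delta$ and product sets $P_1,\dots,P_s$ such that*
$$\mu(D_i\triangle P_i)\le\delta/4\qquad\text{for all }i\in[s].$$

The $P_i$ need not be the original rules, which $f$ does not in general determine.

The proof has two main parts. First, we replace the true rule memberships by decoded ones, one block at a time. Each decoder is a near-best response to the current labeling of the other blocks, so the errors essentially add. This produces sets $Q_i$ that are products over blocks.

Second, we show that the $Q_i$ are nearly products over coordinates. Within a cluster of nearby rules, a typical point has few coordinates whose values distinguish the rules, although these coordinates vary from point to point. The random partition places them in different blocks. Each decoder therefore effectively sees at most one coordinate.

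## Conclusion

Rule models can be tested over every product space with polynomially many queries, independently of the dimension and the feature domains. This holds in relative error, and it does not require the models to be close to juntas.

The result has limitations. The degree of the polynomial is large, and on the uniform cube the known additive-error testers are far cheaper. The error is two-sided, and the search over candidates takes time exponential in the query bound. For ordered features, soundness refers to products of arbitrary subsets, so the tester does not verify that the sides of a rule are intervals.

## A Proofs

All constants hidden in $O(\cdot)$ are universal.

### Proof of Proposition 4.2

(a) Pairs $x,y\in D$ with a member outside $P$ contribute at most $2\eta$ to $\Delta(D)$. The crossover of two independent samples from $\nu_P$ has law $\nu_P$. Hence pairs inside $P$ contribute at most $\mu(P)\,\mu(P\setminus D)\le2\eta$.

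(b) If $\mu(D)\le\sqrt\eta$, take $P=\emptyset$. Otherwise set $\beta=\eta/\mu(D)^2$. It suffices to find $P$ with $\mu(D\triangle P)=O(\beta)\mu(D)$, because $\beta\mu(D)\le\sqrt\eta$. We may assume that $\beta$ is below a small universal constant, since otherwise $P=\emptyset$ works again.

*Step 1: a product function.* Let $\psi=\mathbf 1_D/\sqrt{\mu(D)}\in\bigotimes_jL^2(\mu_j)$. The average over $T$ in Theorem 2.1 is the probability that two complementary crossovers of $x,y\sim\nu_D$ both lie in $D$. This probability is at least $1-2\beta$.

The average is continuous in $\psi$, and $\psi$ is a limit of unit vectors in tensor products of finite-dimensional subspaces. Theorem 2.1 therefore gives unit vectors $\phi_j$ whose product $\phi$ satisfies $|\langle\psi,\phi\rangle|\ge1-O(\beta)$. Since $\psi\ge0$, we may replace each $\phi_j$ by $|\phi_j|$. Then $\|\phi-\psi\|^2=O(\beta)$.

*Step 2: the factors are nearly flat.* For $t\in[0,1]$, the map $F_t(v)=v^{1+\mathrm it}$, with $F_t(0)=0$, is $\sqrt2$-Lipschitz on $[0,\infty)$. Because $\psi$ takes only one nonzero value, $F_t(\psi)=\zeta\psi$ for some $|\zeta|=1$. Thus $\|F_t(\phi)-\zeta\phi\|^2=O(\beta)$.

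Let $X_j=\log\phi_j(x_j)$, where $x_j$ has law $\phi_j^2\mu_j$. Both $\phi$ and $F_t(\phi)$ are unit vectors, so
$$\prod_j\big|\mathbb E\,e^{\mathrm itX_j}\big|=|\langle\phi,F_t(\phi)\rangle|\ge1-O(\beta).$$
Let $X'_j$ be an independent copy of $X_j$. The inequality $1-v\le-\log v$ gives
$$\sum_j\mathbb E\big[1-\cos t(X_j-X'_j)\big]=\sum_j\Big(1-\big|\mathbb E\,e^{\mathrm itX_j}\big|^2\Big)=O(\beta).$$
Integrate over $t\in[0,1]$ and use $1-(\sin v)/v\ge\min(1,v^2)/7$. Fixing a suitable value $m_j$ of each $X'_j$, we obtain
$$\sum_jv_j=O(\beta),\qquad\text{where } v_j=\mathbb E\min\big(1,(X_j-m_j)^2\big).$$

*Step 3: rounding.* Let $P_j=\{\phi_j>0,\ |\log\phi_j-m_j|\le1\}$ and $P=\prod_jP_j$. Since $(1-e^v)^2\le3v^2$ for $|v|\le1$,
$$\|\phi_j-e^{m_j}\mathbf 1_{P_j}\|^2\le3v_j .$$
The squared cosine of the angle between $\phi$ and $\mathbf 1_P$ is therefore at least $\prod_j(1-3v_j)\ge1-O(\beta)$. Combining this with Step 1 gives
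$$\frac{\mu(D\cap P)}{\mu(D)}\cdot\frac{\mu(D\cap P)}{\mu(P)}\ge1-O(\beta).$$
Both factors are at most one, so each is at least $1-O(\beta)$. Hence $\mu(D\triangle P)=O(\beta)\mu(D)$. $\square$

### Proof of Proposition 4.4

Fix $G$. A decoder has $4^{sN}$ choices for the sets $A_n,A'_n$. Every comparison between two values of (2) is decided by the sign of the inner product of $(w,w')$ with a vector in $\{-2,\dots,2\}^{2N}$.

Any $h$ linear forms on $\mathbb R^{2N}$ have at most $(2h+1)^{2N}$ sign patterns. Taking $h=5^{2N}$ gives $\exp(O(N^2+sN))$ distinct decoders. A candidate consists of $G$ and $sB$ decoders. $\square$

### Proof of Theorem 5.1

Let $f$ have combiner $G$ and rules $R_1,\dots,R_s$, so that $S=\bigcup_iR_i$. For an integer $K\ge1$ and a large universal constant $C_1$, set
$$\rho=\frac{\delta}{20},\qquad H=2s^3K,\qquad\tau=\frac{\rho^2}{200sH},\qquad B=\Big\lceil\frac{100sH^2}{\tau^2}\Big\rceil,$$
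$$\gamma=\frac{\rho}{12sB},\qquad\kappa=\frac{\rho}{1200s^2B},\qquad N=\Big\lceil\frac{C_1(s+\log B)}{(\gamma\kappa)^2}\Big\rceil .$$
Choose the least $K$ such that $2s^2e^{-K/2}\le1/(10^4BN)$. Since $B$ and $N$ are polynomially bounded in $s$, $K$ and $1/\delta$, we have $K=O(\log(2s/\delta))$.

**Step 1: clusters.** Call $k\in[s]$ *large* if $\mu(R_k)\ge\kappa$, and *small* otherwise. For large $k$ and any $l\in[s]$, define
$$e_j(k,l)=\frac{\mu_j(R_{k,j}\setminus R_{l,j})}{\mu_j(R_{k,j})},\qquad e(k,l)=\sum_je_j(k,l).$$
Write $k\to l$ if $e(k,l)\le K$. Join two large indices by an edge when the relation holds in both directions. The *clusters* are the connected components of this graph. For a cluster $\mathcal C$, put
$$S_{\mathcal C}=\bigcup_{k\in\mathcal C}R_k,\qquad f_{\mathcal C}(x)=G(\{k\in\mathcal C:x\in R_k\}).$$

Define the exceptional set
$$Z=\{x:\ x\in R_k\text{ and }x_{-b}\in R_{l,-b}\text{ for some }b,\text{ some large }k\text{ and some }l\text{ with }k\not\to l\}.$$
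Suppose $k\not\to l$ and $x\sim\nu_{R_k}$. The number $W$ of coordinates with $x_j\notin R_{l,j}$ is a sum of independent indicators, with mean greater than $K$. Given $x$, these coordinates all fall in one block with probability at most $2^{1-W}$. Moreover,
$$\mathbb E\,2^{-W}=\prod_j\big(1-e_j(k,l)/2\big)\le e^{-K/2}.$$
Hence $\mathbb E\,\mu(Z)\le2s^2e^{-K/2}$. By Markov's inequality and a union bound, with probability at least $0.98$,
$$\mu(Z)\le\frac1{100BN}\le\kappa\qquad\text{and no pool point lies in }Z.\tag{3}$$
Note also that the intersection of two large rules from different clusters lies in $Z$.

**Step 2: constructing the decoders.** Fix a cluster $\mathcal C$. The true label of $u\in\Omega_b$ is $\Lambda_b^*(u)=\{k\in\mathcal C:u\in R_{k,b}\}$. We construct decoders $\Lambda_1,\dots,\Lambda_B$ in order. At stage $b$, define for $v\in\Omega_{-b}$
$$A(v)=\mathcal C\cap\bigcap_{b'<b}\Lambda_{b'}(v_{b'})\cap\bigcap_{b'>b}\Lambda^*_{b'}(v_{b'}).$$
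This function does not depend on the pool of block $b$.

The loss from giving $u$ the label $\Lambda$ is
$$L(u,\Lambda)=\mu_{-b}\{v:\ G(\Lambda\cap A(v))\ne f_{\mathcal C}(u,v)\}.$$
By (1), $L(u,\Lambda)=\sigma(u)+V(\Lambda)-F(u,\Lambda)$, where
$$\sigma(u)=\mu_{-b}\{v:(u,v)\in S_{\mathcal C}\},\qquad V(\Lambda)=\mu_{-b}\{v:\Lambda\cap A(v)\ne\emptyset\},$$
$$F(u,\Lambda)=\int a\big(G(\Lambda\cap A(v)),f_{\mathcal C}(u,v)\big)\,d\mu_{-b}(v).$$
We choose the two sums in (2) to estimate $F$ and $V$.

*Estimating $F$.* Write $p^n=p^{b,n}$ and $\omega(v)=\mu_b\{u:(u,v)\in S_{\mathcal C}\}$. Set $A_n=A(p^n_{-b})$. Set $w_n=1/(N\omega(p^n_{-b}))$ if $p^n\in S_{\mathcal C}$, and $w_n=0$ otherwise. Consider
$$\widetilde F(u,\Lambda)=\sum_nw_n\,a\big(G(\Lambda\cap A_n),f_{\mathcal C}(u,p^n_{-b})\big).$$
If $f_{\mathcal C}(u,v)\ne\bot$, then $(u,v)\in R_k$ for some $k\in\mathcal C$, and so
$$\omega(v)\,\sigma(u)\ge\mu_b(R_{k,b})\,\mu_{-b}(R_{k,-b})\ge\kappa.$$
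Given the partition and the earlier pools, $\widetilde F(u,\Lambda)$ is therefore an average of $N$ independent variables in $[0,2\sigma(u)/\kappa]$. By Fubini's theorem, their mean is $F(u,\Lambda)$.

These quantities depend on $u$ only through $\Lambda_b^*(u)$. Apply Hoeffding's inequality and a union bound over at most $4^s$ pairs of labels, $B$ stages and $s$ clusters. With probability at least $0.99$, in every stage and cluster,
$$|\widetilde F(u,\Lambda)-F(u,\Lambda)|\le\gamma\,\sigma(u)\qquad\text{for all }u,\Lambda.\tag{4}$$

*Estimating $V$.* Let $W_i=\{v:i\in A(v)\}$. If all the $W_i$ are null, take $w'=0$. Otherwise, let $h$ be the average of the densities $\mathbf 1_{W_i}/\mu_{-b}(W_i)$ over the non-null $W_i$. Draw $v^1,\dots,v^N$ independently from $h$, and set $A'_n=A(v^n)$ and $w'_n=1/(Nh(v^n))$.

The second sum in (2), denoted $\widehat V(\Lambda)$, is unbiased for $V(\Lambda)$. Also, $1/h\le sV(\Lambda)$ almost everywhere on $\bigcup_{i\in\Lambda}W_i$. By Hoeffding's inequality and a union bound over $\Lambda$, some outcome satisfies
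$$|\widehat V(\Lambda)-V(\Lambda)|\le\gamma V(\Lambda)\qquad\text{for all }\Lambda.\tag{5}$$
Fix this outcome. The points $v^n$ only serve to show that suitable parameters exist; the tester never draws them.

These choices define the decoder $\Lambda_b$. By the tie-breaking rule, its values are subsets of $\mathcal C$. Our candidate uses $\Lambda_{i,b}=\Lambda_b$ for all $i\in\mathcal C$. For small $i$ it uses zero weights, so that $Q_i=\emptyset$.

**Step 3: interference from other rules.** The decoder queries $f$ rather than $f_{\mathcal C}$. Its first sum differs from $\widetilde F(u,\Lambda)$ by at most $2J_b(u)$, where
$$J_b(u)=\sum_nw_n\,\mathbf 1\big[f(u,p^n_{-b})\ne f_{\mathcal C}(u,p^n_{-b})\big].$$
A discrepancy requires $(u,p^n_{-b})\in R_l$ for some $l\notin\mathcal C$. If $p^n\in R_k$ with $k\in\mathcal C$, then (3) forces $k\to l$. Under (3), therefore,
$$J_b(u)\le\bar J_b(u):=\sum_{k\in\mathcal C}\ \sum_{l\notin\mathcal C:\,k\to l}\ \sum_n\frac{\mathbf 1[p^n\in R_k]\ \mathbf 1[(u,p^n_{-b})\in R_l]}{N\mu_b(R_{k,b})}.$$

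Fix a partition with $\mu(Z)\le\kappa$. The pair $(k,l)$ contributes exactly $\mu\big(R_l\cap(\Omega_b\times R_{k,-b})\big)$ to $\mathbb E\int\bar J_b\,d\mu_b$. If $l$ is small, this is at most $\kappa$. If $l$ is large, then $l\not\to k$ because $l\notin\mathcal C$. The set then lies in $Z$, and its measure is again at most $\kappa$.

By Markov's inequality, except with a further probability $0.01$,
$$\sum_{\mathcal C}\sum_b\int J_b\,d\mu_b\le100Bs^2\kappa=\frac{\rho}{12}.\tag{6}$$

**Step 4: the error of the candidate.** Assume (3)–(6). Let $E_b$ be the error against $f_{\mathcal C}$ when the first $b$ blocks use decoded labels and the others use true labels. Then $E_0=0$, and with the loss $L$ of stage $b$,
$$E_{b-1}=\int L(u,\Lambda_b^*(u))\,d\mu_b(u),\qquad E_b=\int L(u,\Lambda_b(u))\,d\mu_b(u).$$
Denote these two integrands by $L^*$ and $\widehat L$. The decoder maximizes (2), and $V(\Lambda)\le L(u,\Lambda)+\sigma(u)$ for every $\Lambda$. Hence (4) and (5) give
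$$\widehat L\le L^*+\gamma\big(4\sigma(u)+\widehat L+L^*\big)+4J_b(u).$$
Since $\int\sigma\,d\mu_b\le1$, integration yields
$$(1-\gamma)E_b\le(1+\gamma)E_{b-1}+4\gamma+4\int J_b\,d\mu_b.$$
Because $\gamma B\le1/240$, iterating gives $E_B\le6\big(B\gamma+\sum_b\int J_b\,d\mu_b\big)$. Summing over the clusters and using (6), we obtain
$$\sum_{\mathcal C}\mu\big\{x:\ G(\{i\in\mathcal C:x\in Q_i\})\ne f_{\mathcal C}(x)\big\}\le\rho.\tag{7}$$
In particular, $\mu(Q_i\setminus S_{\mathcal C})\le\rho$ for each $i\in\mathcal C$.

Take $x\in S$ outside $Z$, the small rules and the sets in (7). All rules containing $x$ belong to a single cluster $\mathcal C$, so $f(x)=f_{\mathcal C}(x)$. Every other cluster $\mathcal C'$ has $f_{\mathcal C'}(x)=\bot$, so no $Q_i$ with $i\in\mathcal C'$ contains $x$. The candidate is thus correct at $x$. Its error is at most $(s+1)\kappa+\rho\le\delta$.

**Step 5: few coordinates are marked.** Fix a cluster $\mathcal C$, and define
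$$\mathcal N=\{l:\ k\to l\text{ for some }k\in\mathcal C\}\supseteq\mathcal C,\qquad I_j=\bigcap_{l\in\mathcal N}R_{l,j},\qquad U_j=\bigcup_{k\in\mathcal C}R_{k,j}.$$
Say that coordinate $j$ of $x$ is *marked* if $x_j\notin I_j$.

By (3), a pool point with $w_n>0$ satisfies $p^n_{-b}\in R_{l,-b}$ only if $l\in\mathcal N$. Thus $\Lambda_b(u)$ depends only on the indicators $\mathbf 1[u\in R_{l,b}]$ for $l\in\mathcal N$. Consequently:
$$\Lambda_b(u)\text{ is unchanged when an unmarked value is replaced by another unmarked value.}\tag{8}$$

Let $q_j=\sum_{k\in\mathcal C}\nu_{R_k}(x_j\notin I_j)$. For large $k$ and $k'$, the $j$-th marginals of $\nu_{R_k}$ and $\nu_{R_{k'}}$ are at total variation distance $\max\{e_j(k,k'),e_j(k',k)\}$. Along an edge of the cluster, these distances sum over $j$ to at most $2K$. Following a path of at most $s-1$ edges shows that $e(k,l)\le2sK$ for all $k\in\mathcal C$ and $l\in\mathcal N$. Hence $\sum_jq_j\le H$.

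Call $j$ *heavy* if $q_j>\tau$, and *light* otherwise. Call a block heavy if it contains a heavy coordinate, and light otherwise. Let $r_b$ be the sum of $q_j$ over the light coordinates of block $b$. We claim that, with probability at least $0.97$, every cluster satisfies
$$\text{no block has two heavy coordinates},\qquad\sum_{b\text{ heavy}}r_b\le\rho,\qquad\sum_br_b^2\le\rho^2.\tag{9}$$

Indeed, the $q_j$ do not depend on the partition, and there are at most $H/\tau$ heavy coordinates. The first condition fails with probability at most $H^2/(\tau^2B)\le1/(100s)$. The two sums have expectations at most
$$\frac{H^2}{\tau B}\le\frac{\rho}{100s}\qquad\text{and}\qquad\tau H+\frac{H^2}{B}\le\frac{\rho^2}{100s}.$$
Markov's inequality and a union bound over the clusters prove the claim.

**Step 6: from blocks to coordinates.** Assume also (9). Fix $i\in\mathcal C$ and write $Q=Q_i=\prod_bQ_b$. Let $I_b$ be the product of the $I_j$ in block $b$, and let $I_{b\setminus j}$ be the same product without coordinate $j$.

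Suppose first that $I_b\not\subseteq Q_b$ for some light block $b$. By (8), every point of $Q$ has a mark in that block. Then $\mu(Q\cap S_{\mathcal C})\le r_b\le\rho$, so $\mu(Q)\le2\rho$. In this case take $P=\emptyset$.

Otherwise, define $P=\prod_jP_j$ as follows. For a light coordinate in a heavy block, let $P_j=I_j$. For any other coordinate $j$, lying in block $b$, let
$$P_j=\{t\in U_j:\ \{t\}\times I_{b\setminus j}\subseteq Q_b\}.$$
In light blocks, $P_j\supseteq I_j$.

Let $\Gamma$ be the set of points of $\prod_jU_j$ that have at most one mark in each light block and no marked light coordinate in any heavy block. By (8),
$$P\cap\Gamma=Q\cap\Gamma.$$
It remains to bound the parts of $Q$ and $P$ outside $\Gamma$.

The coordinates are independent under each $\nu_{R_k}$, and $\mu(R_k)\le1$. Hence (9) gives $\mu(S_{\mathcal C}\setminus\Gamma)\le\rho+\rho^2$. It follows that $\mu(Q\setminus\Gamma)\le3\rho$.

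Now suppose $\mu(P)>0$. For light $j$ and $k\in\mathcal C$, we have $\mu_j(I_j)\ge\mu_j(R_{k,j})/2$. Under $\nu_P$, a coordinate of a light block is therefore marked with probability at most $\mu_j(U_j\setminus I_j)/\mu_j(I_j)\le2q_j$. Light coordinates of heavy blocks are never marked. By independence,
$$\nu_P(\Omega\setminus\Gamma)\le\sum_b\frac{(2r_b)^2}{2}\le2\rho^2.$$
Since $\mu(P\cap\Gamma)\le\mu(Q)\le2$, we get $\mu(P)\le4$ and $\mu(P\setminus\Gamma)\le8\rho^2\le\rho$. The last bound is trivial if $\mu(P)=0$.

In all cases, $\mu(Q\triangle P)\le4\rho$. As $\mu(Q\setminus S)\le\rho$, we conclude that $\mu(D_i\triangle P)\le5\rho=\delta/4$. For small $i$, the set $D_i$ is empty and we take $P_i=\emptyset$.

The events (3), (4), (6) and (9) hold together with probability at least $0.93$. $\square$

### Proof of Theorem 4.1

Algorithm 1 uses $BN+2m$ samples and $3m(BN+1)$ queries, both within the stated bound. No query depends on an earlier answer.

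Fix the partition and the pools. By Hoeffding's inequality and Proposition 4.4, with probability at least $0.9$ all empirical errors and defects are within $\delta$ of their true values.

*Completeness.* Let $f\in\mathcal R(s,\mathcal G)$. By Theorem 5.1 and Proposition 4.2(a), with probability at least $0.9$ some candidate has error and all defects at most $\delta$. The algorithm therefore accepts with probability at least $0.8$.

*Soundness.* Suppose the estimates are accurate and the algorithm accepts. Then some candidate has error and all defects at most $3\delta$. Proposition 4.2(b) gives product sets $P_i$ with $\mu(D_i\triangle P_i)\le C_0\sqrt{3\delta}$. Outside $S$, both $f$ and $G(\{i:x\in D_i\})$ equal $\bot$. Hence the rule model $g(x)=G(\{i:x\in P_i\})$ satisfies
$$\operatorname{dist}(f,g)\le3\delta+sC_0\sqrt{3\delta}\le\varepsilon.$$
A function that is more than $\varepsilon$ away from every rule model is thus rejected with probability at least $0.9$. $\square$

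### Proof of Corollary 4.5

For $G\in\mathcal G$, define a combiner on $[s+1]$ by $G'(\emptyset)=\bot$ and $G'(\Lambda)=G(\Lambda\cap[s])$ for $\Lambda\ne\emptyset$. Run Algorithm 1 with these combiners.

Every member of the original class is a rule model with $R_{s+1}=\Omega$. Conversely, wherever a model with combiner $G'$ agrees with $f$, its value is not $\bot$. The model given by $G$ and $R_1,\dots,R_s$ then agrees with $f$ there as well. This proves completeness and soundness.

Since $S=\Omega$ and $\mu$ is a product, every query has marginal law $\mu$. Suppose $f$ is within $1/(10q)$ of a member $g$ of the class. With probability at least $0.9$, all the answers for $f$ equal those for $g$. The tester therefore accepts $f$ with probability at least $0.7$. $\square$
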